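# ONE-SHOT INFERENCE IN SPARSE MULTIVARIATE REGRESSION AND CONDITIONAL GAUSSIAN GRAPHICAL MODELS UNDER NON-RANDOM, UNBALANCED SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the coefficients and the conditional graph of a sparse multivariate regression can be estimated in one round of communication, when the machine holding an observation may depend on its values. Consider $n$ i.i.d. observations, $q$ covariates, sparsity $s$, sub-sample sizes $n_1\ge\dots\ge n_K$ and $B$ transmitted bits, and put
$$\Psi=\sum_{k\ge2}\frac{n_k}{n}\min\Big\{\sqrt{s/n_k},\sqrt{q/B}\Big\}.$$
Suppose that the allocation probabilities differ from those of a random split by a relative amount of at most $\eta$. In a high-dimensional regime where random splitting costs nothing, the minimax errors are, up to logarithmic factors, $n^{-1/2}+\eta\Psi$ for a coefficient and $n^{-1/2}+\eta^2\Psi$ for an edge. With equal sizes, this gives a phase transition for the coefficients at $\eta\approx(sK)^{-1/2}$. Below it, short messages give full-sample efficiency, whereas averaging can fail from $\eta\approx n^{-1/4}$ on. Above it, every root-$n$ procedure must send about as many bits as $\eta^2n$ raw covariate vectors. A second round of short messages restores full efficiency, even for an adversarial split.

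**Keywords:** Multivariate regression; Conditional graphical models; Selection bias; Communication constraints; Minimax rates; Unbalanced sub-samples

## 1 Introduction

Sparse multivariate regression describes both the effect of many covariates on many responses and the dependence that remains among the responses. The first is encoded in a coefficient matrix, and the second in a precision matrix whose support is the conditional graph. Penalized estimators of both were studied in Yin and Li (2011) and Cai et al. (2013), and inference on the graph in Chen et al. (2016).

When the data are stored at several locations, a common strategy is to average local debiased estimators in a single round. In Lee et al. (2017) and Battey et al. (2018), this was shown to match the full-sample accuracy for one response if there are not too many machines. Nezakati and Pircalabelu (2023) treated the coefficient and precision matrices of the multivariate model with unequal sub-samples. One of their motivations is that data from different sources often cannot be pooled, while their theory assumes that the observations are divided at random. However, the hospital or biobank that holds a record typically depends on what the record contains. The pooled sample may then follow the model although no sub-sample does.

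Two kinds of remedies are available. The machines can send their full Hessian matrices, as in Lin and Xi (2011) and Cai et al. (2022), which takes $q^2$ numbers per machine for $q$ covariates. Alternatively, they can communicate again, as in the pilot-sample method of Wang et al. (2021). To our knowledge, it was not known whether either cost is necessary in a sparse model, or how much selection can be tolerated for free.

Existing lower bounds do not answer this question. Those of Zhang et al. (2013) and Braverman et al. (2016) assume that the model holds on every machine. The closest result is that of Arjevani and Shamir (2015), who showed that one round requires order $q^2$ bits for worst-case dense quadratic objectives with spectrally close Hessians. Their hard instances carry order $q^2$ free bits, whereas Lemma 1 below shows that the Gram matrix of a subset of our sample has a short description up to its noise level. Benefits of interaction in other problems were proved in Dagan and Feldman (2020) and Acharya et al. (2022).

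In this paper, the minimax error of one-shot procedures is found, up to logarithmic factors, as a function of the strength of the selection, the sub-sample sizes and the number of bits. The upper bound combines the aggregated estimating equations of Lin and Xi (2011) and the debiasing steps of van de Geer et al. (2014) and Janková and van de Geer (2015) with a new compression result. The lower bound lets some machines see where the signal lies, while only the others see the correlation needed to interpret it. Its information inequality uses the direct-sum idea of Garg et al. (2014) and Braverman et al. (2016). It is related to the bounds for a single correlation in Dagan and Shamir (2018) and Hadar et al. (2019), but has to cover a non-Gaussian perturbation spread over many unknown coordinates.

Section 2 sets out the model. The messages are described in Section 3 and their aggregation in Section 4. Section 5 contains the lower bound and the phase transition, and Section 6 a discussion. All proofs are collected in the Appendix.

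## 2 Notation and preliminaries

We observe $n$ independent copies of $(\dot{\mathbf X},\dot{\mathbf Y},J)$, where
$$\dot{\mathbf Y}=\boldsymbol\Gamma^\top\dot{\mathbf X}+\dot\varepsilon,\qquad \dot{\mathbf X}\sim\mathcal N_q(\mathbf 0,\mathbf Q),\qquad\dot\varepsilon\sim\mathcal N_p(\mathbf 0,\boldsymbol\Sigma),\tag{1}$$
$\dot\varepsilon$ is independent of $\dot{\mathbf X}$, and $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. The label $J\in\{1,\dots,K\}$ is the machine that holds the observation. The shares $\pi_k=\mathbb P(J=k)$ are ordered so that $\pi_1\ge\dots\ge\pi_K$. We write $n_k=n\pi_k$ for the expected size of the $k$-th sub-sample, $m_k$ for its realized size, and $n_\dagger=n_K$. In matrix form, the pooled sample satisfies $\mathbf Y=\mathbf X\boldsymbol\Gamma+\xi$, and the rows held by machine $k$ are $\mathbf Y_k,\mathbf X_k,\xi_k$.

Let $p,s,K\ge2$, let $\eta\in[0,1/2]$ and fix a constant $\Lambda\ge2$. A vector is $s$-sparse if it has at most $s$ non-zero entries. The model consists of all laws that satisfy the following assumptions.

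**(A1)** The eigenvalues of $\mathbf Q$ and $\boldsymbol\Theta$ lie in $[1/\Lambda,\Lambda]$. The columns of $\boldsymbol\Theta$ have $\ell_1$ norm at most $\Lambda$, and those of $\boldsymbol\Gamma$ have $\ell_2$ norm at most $\Lambda$.

**(A2)** The columns of $\boldsymbol\Gamma$, $\mathbf Q^{-1}$ and $\boldsymbol\Theta$ are $s$-sparse.

**(A3)** For every $k$, $\mathbb P(J=k\mid\dot{\mathbf X},\dot{\mathbf Y})=\pi_k\{1+f_k(\dot{\mathbf X},\dot{\mathbf Y})\}$ for an unknown function $f_k$ with $|f_k|\le\eta$.

Assumption (A3) is in the spirit of the sensitivity model of Tan (2006), and $\eta=0$ is random splitting. The law on machine $k$ has density $1+f_k$ with respect to (1), and in general it is neither Gaussian nor sparse.

In a *one-shot procedure with $B$ bits*, machine $k$ sends a string of $B_k$ bits computed from its own data, where the $B_k$ are fixed in advance and $\sum_kB_k\le B$. A center then outputs estimators $\hat{\boldsymbol\Gamma}$ and $\hat{\boldsymbol\Theta}$. Shared and private randomness are allowed, and computation is unrestricted. The minimax error $\mathcal R_\Gamma$ is the infimum of the numbers $x$ for which some such procedure satisfies
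$$\mathbb P(|\hat{\boldsymbol\Gamma}_{ab}-\boldsymbol\Gamma_{ab}|>x)\le1/4$$
for every $(a,b)$ and every law obeying (A1)–(A3). The error $\mathcal R_\Theta$ is defined in the same way for the entries $\boldsymbol\Theta_{ab}$, $a\neq b$.

With $L=\log(npq)$, we use the growth conditions

**(B1)** $n_\dagger\ge s^3L^6$;

**(B2)** $KsL^3\le\sqrt n$;

**(B3)** $B\ge\{K(p+s)(p+q)+sn\}L^4$.

The first two are of the kind imposed under random splitting. If $s\le p$ and $n_1\le q$, the third is, up to logarithms, the cost of sending local estimators of $\boldsymbol\Gamma$ and $\boldsymbol\Theta$. The results are expressed through
$$\psi_k=\min\Big\{\sqrt{s/n_k},\sqrt{q/B}\Big\},\qquad\Psi=\sum_{k=2}^K\pi_k\psi_k.\tag{2}$$

Throughout, $n$ exceeds a constant depending on $\Lambda$. The letters $c,C$ denote positive constants depending only on $\Lambda$, and $x\lesssim y$ means $x\le Cy$. For a matrix $\mathbf A$, the $b$-th column is $\mathbf A_b$, and $\|\mathbf A\|_\infty$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_{\rm op}$ are the elementwise maximum, Frobenius and spectral norms. Finally, $\|\mathbf v\|_s=\max|\mathbf u^\top\mathbf v|$ and $\|\mathbf A\|_s=\max|\mathbf u^\top\mathbf A\mathbf u'|$, where the maxima run over $2s$-sparse unit vectors.

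## 3 Local summaries using the $k$-th sub-sample

Let each column of $\hat{\boldsymbol\Gamma}_k$ minimize the corresponding local residual sum of squares over $s$-sparse vectors. Machine $k$ sends $m_k$, $\hat{\boldsymbol\Gamma}_k$ and
$$\mathbf G_k=\mathbf X_k^\top(\mathbf Y_k-\mathbf X_k\hat{\boldsymbol\Gamma}_k)/m_k,\qquad\mathbf S_k=(\mathbf Y_k-\mathbf X_k\hat{\boldsymbol\Gamma}_k)^\top(\mathbf Y_k-\mathbf X_k\hat{\boldsymbol\Gamma}_k)/m_k.\tag{3}$$
Real numbers are rounded to the grid $\mathbb G$ of multiples of $(npq)^{-10}$ of modulus at most $(npq)^{10}$, so that each takes $O(L)$ bits.

Under selection, $\hat{\boldsymbol\Gamma}_k$ is inconsistent. The center therefore also needs an approximation $\tilde{\mathbf C}_k$ of $\mathbf C_k=\mathbf X_k^\top\mathbf X_k/m_k$. For a large enough constant $C_1$, let $\mathcal C_m$ be the set of matrices $\boldsymbol\Omega^{-1}+\boldsymbol\Delta$, where $\boldsymbol\Omega$ and $\boldsymbol\Delta$ are symmetric with entries in $\mathbb G$, $\boldsymbol\Omega$ is invertible with at most $sq$ non-zero entries, and $\boldsymbol\Delta$ has at most $C_1sm$ non-zero entries. An element of $\mathcal C_m$ is specified by $O(s(q+m)L)$ bits.

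**Lemma 1.** *Under* (A1)–(A2)*, with probability at least $1-1/n$, every set $I$ of $m\ge s$ rows of $\mathbf X$ satisfies*
$$\min_{\mathbf A\in\mathcal C_m}\|\mathbf X_I^\top\mathbf X_I/m-\mathbf A\|_s\lesssim L\sqrt{s/m}.$$

Appendix A.1 contains the proof. The set $I$ may be chosen after seeing all the data.

Large and small machines use different approximations. Let $\mathcal J=\{k:n_k/s\le B/q\}$. A machine $k\notin\mathcal J$ sends the element $\tilde{\mathbf C}_k$ of $\mathcal C_{m_k}$ closest to $\mathbf C_k$ in $\|\cdot\|_s$. A machine $k\in\mathcal J$ sends $r_k$ independent draws from $\mathcal N_q(\mathbf 0,\mathbf C_k)$, and $\tilde{\mathbf C}_k$ is the average of their outer products. Here
$$r_k=\lceil rw_k/w_{\mathcal J}\rceil+\lceil r/K\rceil,\qquad r=c_0B/(qL),$$
where $w_1=\min(\pi_1,1-\pi_1)$, $w_k=\pi_k$ for $k\ge2$, and $w_{\mathcal J}=\sum_{k\in\mathcal J}w_k$. A machine with $m_k\notin[n_k/2,2n_k]$ sends a default string. For a small enough constant $c_0$, condition (B3) ensures that at most $B$ bits are sent in total. The messages do not depend on $\eta$.

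## 4 The aggregated estimators across the sub-samples

For a $q\times p$ matrix $\mathbf A$, put $\mathbf D_k(\mathbf A)=\mathbf A-\hat{\boldsymbol\Gamma}_k$. The center approximates the pooled Gram matrix, score and residual covariance by
$$\tilde{\mathbf C}=\sum_k\frac{m_k}n\tilde{\mathbf C}_k,\qquad\tilde{\mathbf G}(\mathbf A)=\sum_k\frac{m_k}n\{\mathbf G_k-\tilde{\mathbf C}_k\mathbf D_k(\mathbf A)\},$$
$$\tilde{\mathbf S}(\mathbf A)=\sum_k\frac{m_k}n\{\mathbf S_k-\mathbf D_k(\mathbf A)^\top\mathbf G_k-\mathbf G_k^\top\mathbf D_k(\mathbf A)+\mathbf D_k(\mathbf A)^\top\tilde{\mathbf C}_k\mathbf D_k(\mathbf A)\}.$$
Let ${\rm sp}(\mathbf A,\mathbf F)$ be the matrix whose $b$-th column minimizes $\|\mathbf F_b-\mathbf A\theta\|_s$ over $s$-sparse $\theta$. The initial estimators are
$$\tilde{\boldsymbol\Gamma}={\rm sp}(\tilde{\mathbf C},\tilde{\mathbf G}(\mathbf 0)),\quad\mathbf M={\rm sp}(\tilde{\mathbf C},\mathbf I_q),\quad\tilde{\boldsymbol\Sigma}=\tilde{\mathbf S}(\tilde{\boldsymbol\Gamma}),\quad\tilde{\boldsymbol\Theta}={\rm sp}(\tilde{\boldsymbol\Sigma},\mathbf I_p),$$
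and the final ones are
$$\hat{\boldsymbol\Gamma}^d=\tilde{\boldsymbol\Gamma}+\mathbf M^\top\tilde{\mathbf G}(\tilde{\boldsymbol\Gamma}),\qquad\hat{\boldsymbol\Theta}^d=\tilde{\boldsymbol\Theta}+\tilde{\boldsymbol\Theta}^\top(\mathbf I_p-\tilde{\boldsymbol\Sigma}\tilde{\boldsymbol\Theta}).\tag{4}$$
Define the remainders $\mathbf R_\Gamma$ and $\mathbf R_\Theta$ by
$$\hat{\boldsymbol\Gamma}^d-\boldsymbol\Gamma=\mathbf Q^{-1}\mathbf X^\top\xi/n+\mathbf R_\Gamma,\qquad\hat{\boldsymbol\Theta}^d-\boldsymbol\Theta=-\boldsymbol\Theta(\xi^\top\xi/n-\boldsymbol\Sigma)\boldsymbol\Theta+\mathbf R_\Theta.\tag{5}$$
The leading terms are those of the full-sample debiased estimators, and they do not depend on the split.

**Theorem 1.** *Under* (A1)–(A3) *and* (B1)–(B3)*, with probability at least $1-C/n$,*
$$\|\mathbf R_\Gamma\|_\infty\lesssim L\eta\Psi+(nL)^{-1/2},\qquad\|\mathbf R_\Theta\|_\infty\lesssim L\eta^2\Psi+(nL)^{-1/2}.$$
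*Consequently, $\mathcal R_\Gamma\lesssim n^{-1/2}+L\eta\Psi$ and $\mathcal R_\Theta\lesssim n^{-1/2}+L\eta^2\Psi$.*

Appendix A.2 contains the proof.

**Remark 1.** Let $K_*=(\sum_{k\ge2}\sqrt{\pi_k})^2\le K$, so that $\Psi\le\sqrt{sK_*/n}$. If $\eta L\sqrt{sK_*}\to0$, then (5) and Lyapunov's theorem give
$$\sqrt n(\hat{\boldsymbol\Gamma}^d_{ab}-\boldsymbol\Gamma_{ab})\big/\sqrt{(\mathbf Q^{-1})_{aa}\boldsymbol\Sigma_{bb}}\xrightarrow{d}\mathcal N(0,1).$$
If $\eta^2L\sqrt{sK_*}\to0$, the same holds for $\hat{\boldsymbol\Theta}^d_{ab}$ with variance $\boldsymbol\Theta_{aa}\boldsymbol\Theta_{bb}+\boldsymbol\Theta_{ab}^2$. These are the full-sample variances. The proof shows that $\mathbf M$, $\tilde{\boldsymbol\Sigma}$ and $\tilde{\boldsymbol\Theta}$ are entrywise consistent, so plug-in confidence intervals are valid.

**Remark 2.** Averaging is less tolerant, even in dimension one. Take standard normal $x$ and $\varepsilon$, two equal shares, and
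$$f_1=-f_2=\eta\{{\rm sign}(x\varepsilon)+h(x)+h(\varepsilon)\}/3,\qquad h(x)={\rm sign}\{|x|-\Phi^{-1}(3/4)\}.$$
On the two machines, $\mathbb Ex\varepsilon=\pm\alpha\eta$ and $\mathbb Ex^2=\mathbb E\varepsilon^2=1\pm\alpha'\eta$ for some constants $\alpha,\alpha'>0$. The local slopes have asymptotic biases $\pm\alpha\eta/(1\pm\alpha'\eta)$. Both their simple average and their inverse-variance weighted average then have asymptotic bias $-\alpha\alpha'\eta^2+O(\eta^4)$, which exceeds the standard error once $\eta\gg n^{-1/4}$.

Because Lemma 1 is uniform over subsets, assumption (A3) can also be dropped. For this, take $\mathcal J=\emptyset$ and replace every $\hat{\boldsymbol\Gamma}_k$ by $\mathbf 0$. In an optional second round, the center broadcasts $\tilde{\boldsymbol\Gamma}$, the machines recompute (3) with $\hat{\boldsymbol\Gamma}_k=\tilde{\boldsymbol\Gamma}$, and the center recomputes (4). Machine $k$ sends $O(\{(p+s)(p+q)+sm_k\}L)$ bits altogether.

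**Theorem 2.** *Assume* (A1)*,* (A2)*,* (B2) *and $n\ge Ks^3L^6$. With probability at least $1-C/n$, the following holds simultaneously for all partitions of the sample into $K$ parts of sizes $m_k\ge s$, where $\zeta_0=L\sum_k\sqrt{sm_k}/n$.*

*a) After one round, $\|\mathbf R_\Gamma\|_\infty+\|\mathbf R_\Theta\|_\infty\lesssim\zeta_0$.*

*b) After two rounds, $\|\mathbf R_\Gamma\|_\infty+\|\mathbf R_\Theta\|_\infty\lesssim\zeta_0^2\le1/(L\sqrt n)$.*

Appendix A.3 contains the proof.

## 5 Optimality among all one-shot procedures

The next theorem shows that the additional terms in Theorem 1 cannot be avoided by any choice of messages.

**Theorem 3.** *Assume* (B1)*,* (B2)*, $B\ge Kq$ and $q\ge4sn_2$. Then*
$$\mathcal R_\Gamma\gtrsim n^{-1/2}+L^{-3}\eta\Psi,\qquad\mathcal R_\Theta\gtrsim n^{-1/2}+L^{-4}\eta^2\Psi.$$
*The second bound holds even if only the entry $\boldsymbol\Theta_{12}$ has to be estimated.*

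Appendix A.4 contains the proof. Under (B1)–(B3) and $q\ge4sn_2$, Theorems 1 and 3 determine both minimax errors up to powers of $L$, for all shares and all $\eta\in[0,1/2]$. The proof compares a zero entry with a non-zero one, so the same limits apply to testing for an edge.

**Corollary 1.** *Let $\pi_k=1/K$, assume* (B1)*,* (B2) *and $q\ge4sn/K$, and let $n\to\infty$.*

*a) If $\eta L\sqrt{sK}\to0$, the budget in* (B3) *gives full-sample efficiency for the entries of $\boldsymbol\Gamma$. If $\eta L^{-3}\sqrt{sK}\to\infty$, then $\mathcal R_\Gamma=O(n^{-1/2})$ requires $B$ to be at least of order $\eta^2nq/L^6$.*

*b) If $\eta^2L\sqrt{sK}\to0$, the budget in* (B3) *gives full-sample efficiency for the entries of $\boldsymbol\Theta$. If $\eta^2L^{-4}\sqrt{sK}\to\infty$, then $\mathcal R_\Theta=O(n^{-1/2})$ requires $B$ to be at least of order $\eta^4nq/L^8$.*

Appendix A.5 contains the proof.

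**Remark 3.** Fix any $\eta>0$ and let $sK/L^8\to\infty$. Under random splitting, inverse-variance averaging uses two numbers per machine for a prespecified edge. By Corollary 1, root-$n$ estimation of that edge under (A3) takes order $nq/L^8$ bits in one round, which is the size of the whole design matrix up to logarithms. This holds even for $K=2$. By Theorem 2, two rounds achieve full efficiency within the budget in (B3).

## 6 Discussion

Random splitting is essential to one-shot inference in these models. Mild selection can be corrected with short messages if the machines also send a compressed Gram matrix. Past a threshold set by the sparsity and the shares, the messages must grow in proportion to the sample size, unless a second round is allowed. The graph is less sensitive than the coefficients, since selection enters its error through $\eta^2$. Unbalancedness helps: the largest machine does not appear in (2), and $K_*$ can be much smaller than $K$.

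The results are information-theoretic, and no numerical study is reported. The estimators use exhaustive search, and whether the same rates are attainable in polynomial time is not settled here. Also left open are the exact logarithmic factors, the lower bound for $q<4sn_2$, and the upper bound for budgets below (B3).

## A Proofs of the main results

The proofs use the standard facts (F1)–(F4) and Lemmas 2 and 3 of Appendix B.

### A.1 Proof of Lemma 1

Let $\mathcal G_m$ be the set of $m\times q$ matrices $\mathbf X'$ such that $\|\mathbf X'^\top\mathbf X'/m-\mathbf Q\|_s\le CL\sqrt{s/m}$ and every submatrix with at most $m$ columns has spectral norm at most $C\sqrt{mL}$. For fixed $I$ and $m\ge s$, (F1), (F2) and a union bound give $\mathbb P(\mathbf X_I\in\mathcal G_m)\ge1/2$.

By (F3), outside an event of probability $e^{-3mL}$,
$$\mathbf X_I=\mathbf X'+\mathbf U,\qquad\mathbf X'\in\mathcal G_m,\qquad\|\mathbf U\|_F\lesssim\sqrt{mL}.$$
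There are at most $e^{mL}$ sets of size $m$. Such a decomposition therefore exists for all $I$ with probability at least $1-1/n$.

Write $\mathbf X'^\top\mathbf U/m=\mathbf F+\mathbf F'$, where $\mathbf F$ keeps the $\min(m,q)$ entries of largest modulus in each column. Then $\|\mathbf F_j\|_2\lesssim\sqrt{L/m}\,\|\mathbf U_j\|_2$, and hence $\|\mathbf F\|_F\lesssim L$. The entries of $\mathbf F'_j$ have modulus at most $\|\mathbf F_j\|_2/\sqrt m$, so any $2s$ rows of $\mathbf F'$ have Frobenius norm at most $\sqrt{2s/m}\,\|\mathbf F\|_F$. With $\boldsymbol\Delta=\mathbf F+\mathbf F^\top+\mathbf U^\top\mathbf U/m$, it follows that
$$\|\boldsymbol\Delta\|_F\lesssim L,\qquad\|\mathbf X_I^\top\mathbf X_I/m-\mathbf Q-\boldsymbol\Delta\|_s\lesssim L\sqrt{s/m}.$$

Delete the entries of $\boldsymbol\Delta$ of modulus below $L/\sqrt{sm}$. At most $C_1sm$ entries remain, and the change in $\|\cdot\|_s$ is at most $2L\sqrt{s/m}$. Rounding this matrix and $\mathbf Q^{-1}$ to $\mathbb G$ gives the required element of $\mathcal C_m$. □

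### A.2 Proof of Theorem 1

All bounds below hold outside an event of probability $C/n$.

*Local estimators.* By Chernoff's inequality, $n_k/2\le m_k\le2n_k$ for all $k$. Since $\sum_k\pi_kf_k=0$, we have $|f_k|\le\eta w_k/\pi_k$, including for $k=1$. Given the labels, machine $k$ holds i.i.d. observations with density $1+f_k\in[1/2,3/2]$ relative to (1). Writing $\mathbb E_k$ for their expectation,
$$\mathbf Q/2\preceq\mathbb E_k\dot{\mathbf X}\dot{\mathbf X}^\top\preceq3\mathbf Q/2,\qquad\|\mathbb E_k\dot{\mathbf X}\dot\varepsilon_b\|_2=\|\mathbb Ef_k\dot{\mathbf X}\dot\varepsilon_b\|_2\le\Lambda\eta w_k/\pi_k.$$
By (F1), the corresponding sample moments deviate by at most $C\sqrt{sL/n_k}$ in $\|\cdot\|_s$. In particular, $c\le\mathbf u^\top\mathbf C_k\mathbf u\le C$ for all $2s$-sparse unit vectors $\mathbf u$.

If $\mathbf d$ is the $b$-th column of $\mathbf D_k=\boldsymbol\Gamma-\hat{\boldsymbol\Gamma}_k$, the least squares property gives $\mathbf d^\top\mathbf C_k\mathbf d\le2|\mathbf d^\top\mathbf X_k^\top(\xi_k)_b|/m_k$. Hence
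$$\|\mathbf d\|_2\lesssim\eta w_k/\pi_k+\sqrt{sL/n_k}.\tag{6}$$

*Compression errors.* Since $\psi_1\le\psi_k$ and $w_1\le\sum_{k\ge2}\pi_k$, we have $\sum_kw_k\psi_k\le2\Psi$. In particular, $w_{\mathcal J}\sqrt{q/B}\le2\Psi$. For $k\in\mathcal J$,
$$r_k\ge rw_k/w_{\mathcal J}\ge r\pi_k/2,\qquad r_k\ge r/K\ge c_0sL^3.\tag{7}$$
For $k=1$, the first chain uses the fact that $1\in\mathcal J$ forces $\mathcal J=\{1,\dots,K\}$.

Let $\mathbf u_k,\mathbf v_k$ be $2s$-sparse functions of the data, and put $a_k=\|\mathbf u_k\|_2\|\mathbf v_k\|_2$. Apply Lemma 1 outside $\mathcal J$, and apply (F1) to the Gaussian draws conditionally on the data. For $x\le c_0sL^3$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_k\frac{m_k}n\mathbf u_k^\top(\tilde{\mathbf C}_k-\mathbf C_k)\mathbf v_k\Big|\lesssim L\sum_{k\notin\mathcal J}\pi_k\psi_ka_k+\Big(x\sum_{k\in\mathcal J}\frac{\pi_k^2a_k^2}{r_k}\Big)^{1/2}.\tag{8}$$

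Suppose that $a_k\lesssim\eta^jw_k/\pi_k+\sqrt{sL/n_k}$, where $j\in\{1,2\}$, and take $x=5L$. The first term in (8) is $\lesssim L\eta^j\Psi+L^{3/2}Ks/n$. By (7), the square of the second is $\lesssim L\eta^{2j}w_{\mathcal J}^2/r+1/(nL)$. By (B2), both terms are therefore $\lesssim\Delta_j:=L\eta^j\Psi+(nL)^{-1/2}$. In the notation of Lemma 2, (6) and a union bound over the entries yield
$$\|\mathbf E_1\|_\infty+\|\mathbf Q^{-1}\mathbf E_1\|_\infty\lesssim\Delta_1,\qquad\|\mathbf E_2\|_\infty\lesssim\Delta_2.$$

Next, use (8) with $a_k=1$ and $x=CsL$ on the net in (F1). By (7), $\sum_{k\in\mathcal J}\pi_k^2/r_k\le2/r$, and $r\ge c_0n_\dagger/(sL)$ if $\mathcal J\ne\emptyset$. Together with $\|\mathbf X^\top\mathbf X/n-\mathbf Q\|_s\lesssim\sqrt{sL/n}$ and (B1), this gives
$$\zeta\lesssim sL/\sqrt{n_\dagger}\le s^{-1/2}L^{-2}.$$

*Conclusion.* By (F1),
$$\|\mathbf X^\top\xi/n\|_\infty+\|\xi^\top\xi/n-\boldsymbol\Sigma\|_\infty\lesssim\sqrt{L/n}.\tag{9}$$
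Thus $g\lesssim\sqrt s(\sqrt{L/n}+L\eta\Psi)$ and $\zeta g\lesssim\Delta_1$. Conditions (B1) and (B2) give $s\Psi\le L^{-3}$ and $s/\sqrt n\le L^{-3}$. Hence $g^2\lesssim\Delta_2$ and $\lambda\lesssim\sqrt{L/n}+L\eta^2\Psi$, so that $s\lambda\lesssim L^{-2}$ and $s\lambda^2\lesssim\Delta_2$.

Lemma 2 now gives the bounds on the remainders. The bounds on $\mathcal R_\Gamma$ and $\mathcal R_\Theta$ follow by Chebyshev's inequality for the leading terms in (5). □

### A.3 Proof of Theorem 2

Work on the event where Lemma 1, (9) and $\|\mathbf X^\top\mathbf X/n-\mathbf Q\|_s\lesssim\sqrt{sL/n}$ hold and all data entries are $O(\sqrt L)$. This event does not involve the partition. We have
$$L\sqrt{s/n}\le\zeta_0\le L\sqrt{sK/n}\le1/(sL^2).$$
Lemma 1 gives $\|\tilde{\mathbf C}-\mathbf X^\top\mathbf X/n\|_s\lesssim\zeta_0$, so that $\zeta\lesssim\zeta_0$.

In either round, all machines use the same matrix $\mathbf D_k$. Let $d\lesssim1$ bound the $\ell_2$ norms of its columns. Then
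$$\max_b\|(\mathbf E_1)_b\|_s+\|\mathbf Q^{-1}\mathbf E_1\|_\infty+\|\mathbf E_2\|_\infty\lesssim\zeta_0d,\qquad g\lesssim\zeta_0,\qquad\lambda\lesssim\sqrt{L/n}+\zeta_0(d+\zeta_0).$$
Lemma 2 bounds both remainders by $C\zeta_0(d+\zeta_0)$, and the column errors of $\tilde{\boldsymbol\Gamma}$ by $C\zeta_0$. We may thus take $d=\Lambda$ in the first round and $d\lesssim\zeta_0$ in the second. Finally, $\zeta_0^2\le L^2sK/n\le1/(L\sqrt n)$ by (B2). □

### A.4 Proof of Theorem 3

The term $n^{-1/2}$ follows from the usual two-point argument with $f_k=0$, moving $\boldsymbol\Gamma_{11}$ or $\boldsymbol\Theta_{12}$ by $c/\sqrt n$ from $\boldsymbol\Gamma=\mathbf 0$, $\mathbf Q=\mathbf I_q$, $\boldsymbol\Theta=\mathbf I_p$. Suppose from now on that $\eta>0$.

*Step 1: two pooled laws.* Let $\mathcal A$ be the set of even indices, so that $\pi_{\mathcal A}=\sum_{k\in\mathcal A}\pi_k\le1/2$. For a small constant $c_1$, set
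$$\tau=c_1\eta/L,\qquad\delta_k=c_1L^{-2}\min(\eta,\psi_k),\qquad\bar\delta=\sum_{k\in\mathcal A}\pi_k\delta_k.$$
The sequence $\pi_k\delta_k$ is non-increasing, and $\eta\psi_k\le\eta\min(\eta,\psi_k)+\psi_k^2$. Therefore
$$\eta\bar\delta\ge\frac\eta2\sum_{k\ge2}\pi_k\delta_k\ge\frac{c_1}{2L^2}\Big(\eta\Psi-\frac{Ks}n\Big).\tag{10}$$

Let $t=s-1$ and $N=\lfloor q/(2t)\rfloor\ge\lfloor2n_2\rfloor$. Divide the first $tN$ covariates into $t$ blocks of length $N$. Let the unit vector $\mathbf u$ have one entry equal to $t^{-1/2}$ in each block, at independent uniform positions $j_1,\dots,j_t$. Independently, let $i$ be uniform on $\{tN+1,\dots,q\}$.

For $\theta\in\{0,\bar\delta\}$, let $z=(a,w,y_1,y_2)=(\mathbf u^\top\dot{\mathbf X},\dot{\mathbf X}_i,\dot{\mathbf Y}_1,\dot{\mathbf Y}_2)$ have the centered Gaussian density $g_\theta$ with covariance matrix
$$\begin{pmatrix}1&\theta&\tau&0\\\theta&1&0&\tau\\\tau&0&1&0\\0&\tau&0&1\end{pmatrix}.$$
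All directions orthogonal to these four are independent standard normal. Then
$$\mathbf Q=\mathbf I_q+\theta(\mathbf u\mathbf e_i^\top+\mathbf e_i\mathbf u^\top),\qquad\boldsymbol\Gamma_1=\tau\mathbf Q^{-1}\mathbf u,\qquad\boldsymbol\Gamma_2=\tau\mathbf Q^{-1}\mathbf e_i,$$
and the other columns of $\boldsymbol\Gamma$ vanish. The matrix $\boldsymbol\Sigma$ equals the identity except for its leading block $\mathbf I_2-\tau^2\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)^{-1}$. Thus (A1) and (A2) hold. For $\theta=0$ we have $\boldsymbol\Gamma_{i1}=\boldsymbol\Theta_{12}=0$, while for $\theta=\bar\delta$,
$$|\boldsymbol\Gamma_{i1}|\ge\tau\bar\delta,\qquad|\boldsymbol\Theta_{12}|\ge\tau^2\bar\delta.\tag{11}$$

*Step 2: the allocation.* Let $\gamma_4$ be the standard normal density on $\mathbb R^4$, and let $\mathcal K=[-6\sqrt L,6\sqrt L]^4$. The complement of $\mathcal K$ has mass at most $e^{-6L}$ under $\gamma_4$, $g_0$ and $g_{\bar\delta}$.

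For $0\le\theta\le\bar\delta$, the function $\log(g_\theta/\gamma_4)$ is a quadratic polynomial with coefficients $O(\tau)$, and its derivative in $\theta$ has coefficients $O(1)$. On $2\mathcal K$ we therefore have $|\gamma_4/g_\theta-1|\lesssim\tau L$. On the same set, the function
$$\varphi_0=\frac{g_{\bar\delta}-g_0}{\bar\delta\gamma_4}=\frac1{\bar\delta}\int_0^{\bar\delta}\frac{\partial_\theta g_\theta}{\gamma_4}\,d\theta$$
and its partial derivatives of order at most two are $O(L)$.

For $k\in\mathcal A$, define
$$v_{k,\theta}=\gamma_4+\frac{\delta_k}{\bar\delta}(g_\theta-g_0),\qquad f_k=\Big(\frac{v_{k,\theta}}{g_\theta}-1\Big)\mathbb I_{\mathcal K}-\int_{\mathcal K}(v_{k,\theta}-g_\theta).$$
For $k\notin\mathcal A$, put $f_k=-\sum_{j\in\mathcal A}\pi_jf_j/(1-\pi_{\mathcal A})$. Each $f_k$ has mean zero under $g_\theta$, and $\sum_k\pi_kf_k=0$. Moreover, $|f_k|\le C\tau L\le\eta$ for small $c_1$. Hence these functions define an allocation that satisfies (A3), and the pooled law is exactly (1).

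*Step 3: the local laws.* On machine $k$, the vector $z$ has density $g_\theta(1+f_k)$. Since $\int v_{k,\theta}=1$ and $\delta_k/\bar\delta\le1/\pi_k\le n$, for $k\in\mathcal A$ this density is within $Cne^{-6L}$ of $v_{k,\theta}$ in $L^1$. For $k\notin\mathcal A$, it is consequently within $Cne^{-6L}$ of
$$\frac{g_\theta-\sum_{j\in\mathcal A}\pi_jv_{j,\theta}}{1-\pi_{\mathcal A}}=\frac{g_0-\pi_{\mathcal A}\gamma_4}{1-\pi_{\mathcal A}},$$
which does not depend on $\theta$. These machines may learn $(\mathbf u,i)$, but they learn almost nothing about $\theta$.

For $k\in\mathcal A$, we have $v_{k,0}=\gamma_4$ and $v_{k,\bar\delta}=\gamma_4(1+\delta_k\varphi_0)$. Let $E_a$ and $E_w$ denote integration in $a$ and in $w$ against the standard normal law. Integrating either $a$ or $w$ out of $g_\theta$ removes $\theta$, so $E_a\varphi_0=E_w\varphi_0=0$.

Take a smooth $\chi:\mathbb R^4\to[0,1]$ with bounded first and second derivatives, equal to one on $\mathcal K$ and to zero outside $2\mathcal K$. Put $\varphi=(1-E_a)(1-E_w)(\chi\varphi_0)$. This function satisfies the conditions of Lemma 3 with $\beta=CL$, and
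$$\delta_k\int|\varphi-\varphi_0|\gamma_4\le4\delta_k\int_{\mathcal K^c}|\varphi_0|\gamma_4\le8ne^{-6L}.$$
On the machines in $\mathcal A$, we may therefore replace the two densities by $\gamma_4$ and $\gamma_4(1+\delta_k\varphi)$. Over all $n$ observations, the approximations in this step cost at most $Cn^2e^{-6L}$ in total variation.

*Step 4: the messages.* Condition on the labels and on the shared randomness, whose laws do not depend on $(\theta,\mathbf u,i)$. With probability at least $1-1/n$, we have $m_k\le2n_k$ for all $k$. Lemma 3 then applies to every $k\in\mathcal A$, because $m_k\le N$ and $m_k\delta_k^2\beta^2L^2\lesssim c_1^2s\le2c_1^2t$.

Given $(\mathbf u,i)$, the messages are independent, and the squared Hellinger distance is subadditive over products. For the messages from $\mathcal A$, its average over $(\mathbf u,i)$ is thus at most
$$C\sum_{k\in\mathcal A}\delta_k^2L^2(1+LB_k/q)+Ke^{-2L}\lesssim c_1^2\frac qB\Big(K+\frac Bq\Big)+\frac1n\lesssim c_1^2+\frac1n.$$
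Total variation is bounded by the Hellinger distance. For small $c_1$, there is therefore a pair $(\mathbf u,i)$ for which the two laws of everything seen by the center are within $1/4$ in total variation.

By (11), $\mathcal R_\Gamma\ge\tau\bar\delta/2$ and $\mathcal R_\Theta\ge\tau^2\bar\delta/2$, since a smaller error would give a test whose two error probabilities sum to at most $1/2$. Combining this with (10), the inequality $Ks/n\le n^{-1/2}$ and the bound $cn^{-1/2}$ completes the proof. □

### A.5 Proof of Corollary 1

The efficiency statements follow from Remark 1. For equal shares, $\Psi\ge\frac12\min\{\sqrt{sK/n},\sqrt{q/B}\}$. Increasing $B$ cannot increase the minimax error, so Theorem 3 can be applied with $B'=\max(B,Kq)$.

In part a), $\mathcal R_\Gamma=O(n^{-1/2})$ then forces $B'$ to be at least of order $\eta^2nq/L^6$. This quantity is of larger order than $nq/(sK)$, which is at least $Kq$ by (B2). Hence $B'=B$ eventually. Part b) follows in the same way. □

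## B Technical lemmas and their proofs

The following standard facts are used. For the first two see Vershynin (2018), and for the third see Boucheron et al. (2013).

**(F1)** A sum of independent centered variables with sub-exponential norms $a_i$ has modulus at most $C\{(x\sum a_i^2)^{1/2}+x\max a_i\}$ with probability at least $1-2e^{-x}$. The norm $\|\cdot\|_s$ is at most twice the corresponding maximum over a fixed net of $e^{CsL}$ sparse unit vectors, or pairs of such vectors.

**(F2)** An $m\times N$ matrix with independent centered entries of sub-Gaussian norm at most $a$ has spectral norm at most $Ca(\sqrt m+\sqrt N+x)$ with probability at least $1-2e^{-x^2}$.

**(F3)** If a set has standard Gaussian measure at least $1/2$, its Euclidean $x$-neighborhood has measure at least $1-e^{-x^2/2}$.

**(F4)** Let $\gamma$ be the standard normal law, and let $\nu$ be a product of laws proportional to $e^{h_r}\gamma$ with $|h_r|\le1$. If $F:\mathbb R^m\to\mathbb R^N$ is $a$-Lipschitz, then every law $\nu'$ satisfies
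$$\Big\|\int F\,d\nu'-\int F\,d\nu\Big\|_2^2\le Ca^2\,{\rm KL}(\nu'\|\nu).$$
Indeed, $\nu$ satisfies a dimension-free logarithmic Sobolev inequality by bounded perturbation and tensorization. Herbst's argument makes each unit projection of $F$ sub-Gaussian with variance proxy $Ca^2$ (Bakry et al., 2014, Chapter 5), and the variational formula for the divergence gives the claim.

**Lemma 2.** *Assume* (A1)–(A2)*. With $\mathbf D_k=\boldsymbol\Gamma-\hat{\boldsymbol\Gamma}_k$, define*
$$\mathbf E_1=\sum_k\frac{m_k}n(\mathbf C_k-\tilde{\mathbf C}_k)\mathbf D_k,\qquad\mathbf E_2=\sum_k\frac{m_k}n\mathbf D_k^\top(\tilde{\mathbf C}_k-\mathbf C_k)\mathbf D_k,$$
$$\zeta=\|\tilde{\mathbf C}-\mathbf Q\|_s,\quad g=\max_b\|(\mathbf X^\top\xi/n+\mathbf E_1)_b\|_s,\quad\lambda=\|\xi^\top\xi/n-\boldsymbol\Sigma\|_\infty+\|\mathbf E_2\|_\infty+g^2.$$
*If $\zeta+s\lambda\le c$, then $\max_b\|\tilde{\boldsymbol\Gamma}_b-\boldsymbol\Gamma_b\|_2\lesssim g$ and*
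$$\|\mathbf R_\Gamma\|_\infty\lesssim\|\mathbf Q^{-1}\mathbf E_1\|_\infty+\zeta g,\qquad\|\mathbf R_\Theta\|_\infty\lesssim\|\mathbf E_2\|_\infty+g^2+s\lambda^2.$$
*Moreover, the entries of $\mathbf M-\mathbf Q^{-1}$, $\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma$ and $\tilde{\boldsymbol\Theta}-\boldsymbol\Theta$ are $O(\zeta+s\lambda)$.*

*Proof.* Let $\mathbf A$ be symmetric, with $\mathbf h^\top\mathbf A\mathbf h\ge\|\mathbf h\|_2^2/(2\Lambda)$ for all $2s$-sparse $\mathbf h$. Let $\theta$ and $\omega$ be $s$-sparse, let $\mathbf f$ be any vector, and put
$$\mathbf z=\mathbf f-\mathbf A\theta,\qquad\tilde\theta={\rm sp}(\mathbf A,\mathbf f),\qquad\tilde\omega={\rm sp}(\mathbf A,\mathbf e_a).$$
Minimality gives $\|\mathbf A(\tilde\theta-\theta)\|_s\le2\|\mathbf z\|_s$, so $\|\tilde\theta-\theta\|_2\le4\Lambda\|\mathbf z\|_s$. Likewise, $\|\tilde\omega-\omega\|_2\le4\Lambda\|\mathbf e_a-\mathbf A\omega\|_s$. Therefore
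$$\begin{aligned}|\tilde\theta_a+\tilde\omega^\top(\mathbf f-\mathbf A\tilde\theta)-\theta_a-\omega^\top\mathbf z|&=|(\tilde\omega-\omega)^\top\mathbf z+(\mathbf e_a-\mathbf A\tilde\omega)^\top(\tilde\theta-\theta)|\\&\le8\Lambda\|\mathbf e_a-\mathbf A\omega\|_s\|\mathbf z\|_s.\end{aligned}\tag{12}$$

Since $\mathbf Y_k-\mathbf X_k\hat{\boldsymbol\Gamma}_k=\xi_k+\mathbf X_k\mathbf D_k$,
$$\tilde{\mathbf G}(\boldsymbol\Gamma)=\mathbf X^\top\xi/n+\mathbf E_1,\qquad\tilde{\mathbf S}(\boldsymbol\Gamma)=\xi^\top\xi/n+\mathbf E_2.\tag{13}$$
Apply the preceding bounds with $\mathbf A=\tilde{\mathbf C}$, $\mathbf f=\tilde{\mathbf G}(\mathbf 0)_b$, $\theta=\boldsymbol\Gamma_b$ and $\omega=(\mathbf Q^{-1})_a$. Here $\mathbf z=\tilde{\mathbf G}(\boldsymbol\Gamma)_b$ and $\|\mathbf e_a-\mathbf A\omega\|_s\le\Lambda\zeta$. This proves the claims on $\tilde{\boldsymbol\Gamma}$, $\mathbf M$ and $\mathbf R_\Gamma$.

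With $\mathbf H=\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma$,
$$\tilde{\boldsymbol\Sigma}=\tilde{\mathbf S}(\boldsymbol\Gamma)-\mathbf H^\top\tilde{\mathbf G}(\boldsymbol\Gamma)-\tilde{\mathbf G}(\boldsymbol\Gamma)^\top\mathbf H+\mathbf H^\top\tilde{\mathbf C}\mathbf H.$$
Hence $\|\tilde{\boldsymbol\Sigma}-\xi^\top\xi/n\|_\infty\lesssim\|\mathbf E_2\|_\infty+g^2$ and $\|\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\lesssim\lambda$. It follows that $\|\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_s\lesssim s\lambda$ and, by the $\ell_1$ bound in (A1), that $\|\mathbf e_b-\tilde{\boldsymbol\Sigma}\boldsymbol\Theta_b\|_s\lesssim\sqrt s\lambda$.

Now take $\mathbf A=\tilde{\boldsymbol\Sigma}$, $\mathbf f=\mathbf e_b$, $\theta=\boldsymbol\Theta_b$ and $\omega=\boldsymbol\Theta_a$. The right-hand side of (12) is $O(s\lambda^2)$, and $\omega^\top\mathbf z=-\boldsymbol\Theta_a^\top(\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Theta_b$. Replacing $\tilde{\boldsymbol\Sigma}$ by $\xi^\top\xi/n$ in this expression costs $O(\|\mathbf E_2\|_\infty+g^2)$. □

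The messages enter this proof only through $\tilde{\mathbf C}$ and (13). With probability at least $1-C/n$, all transmitted numbers have modulus at most $npq$. Rounding them then adds at most $n^{-2}$ to the entries of $\tilde{\mathbf C}$, $\mathbf E_1$ and $\mathbf E_2$, which is absorbed in every bound of Appendices A.2 and A.3.

For the last lemma, write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and is at most twice the total variation distance.

**Lemma 3.** *Let $2tN\le q$ and $1\le m\le N$, and draw $(\mathbf u,i)$ as in Appendix A.4. Let $\varphi(a,w,y_1,y_2)$ and its partial derivatives of order at most two be bounded by $\beta$, with $E_a\varphi=E_w\varphi=0$ and $\partial_w\varphi=0$ for $|w|\ge L$. Suppose that $\delta\beta\le c$ and $m\delta^2\beta^2L^2\le ct$ for a small constant $c$.*

*Consider a possibly randomized message of $b$ bits computed from $m$ i.i.d. observations $(\mathbf x,\mathbf y)$. Let $P_0$ be its law when the observations are standard normal. Let $P_{\mathbf u,i}$ be its law when they have density $1+\delta\varphi(\mathbf u^\top\mathbf x,x_i,y_1,y_2)$ relative to the standard normal law. Then*
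$$\mathbb E_{\mathbf u,i}\,d_H^2(P_{\mathbf u,i},P_0)\le C\delta^2\beta^2(1+Lb/q)+e^{-2L}.$$

*Proof. Step 1: reduction to one column.* Let $\mathcal F$ consist of the responses and of the $m\times tN$ matrix $\mathbf A$ of the first $tN$ covariates. Since $E_w\varphi=0$, the law of $\mathcal F$ is the same in all cases. By convexity, it suffices to bound the distance given $\mathcal F$ and then average.

Given $\mathcal F$, the $i$-th covariate column $W\in\mathbb R^m$ has law $\mu_0=\gamma^{\otimes m}$ or
$$\mu_{\mathbf u}=\bigotimes_{r=1}^m\{1+\delta\varphi((\mathbf A\mathbf u)_r,\cdot,y_{r1},y_{r2})\}\gamma,$$
and the remaining columns are independent standard normal. The message is therefore obtained from $W$ through a Markov kernel $\kappa$ that depends on $(\mathcal F,i)$ but not on $\mathbf u$.

Put $\iota=\int{\rm KL}(\kappa(W)\|\kappa\mu_0)\,d\mu_0$. This is the mutual information between $W$ and the message in the standard normal case, given the value of $\mathcal F$. Mutual information is superadditive over independent columns, and $i$ ranges over at least $q/2$ of them. Hence
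$$\mathbb E_i\,\iota\le2b/q.\tag{14}$$

*Step 2: the mixture over $\mathbf u$.* Let $\bar\mu=\mathbb E_{\mathbf u}\mu_{\mathbf u}$, $\ell=d\bar\mu/d\mu_0$ and $\chi^2=\int(\ell-1)^2d\mu_0$. For an independent copy $\mathbf u'$, the variable $t\mathbf u^\top\mathbf u'$ is binomial with parameters $t$ and $1/N$. Since $E_a\varphi=0$, a Hermite expansion in $a$ gives
$$|\mathbb E\,\varphi(\mathbf u^\top\mathbf x,w,y_1,y_2)\varphi(\mathbf u'^\top\mathbf x,w,y_1,y_2)|\le\beta^2\mathbf u^\top\mathbf u'$$
for standard normal arguments. Consequently,
$$\mathbb E_{\mathcal F}\chi^2\le\mathbb Ee^{m\delta^2\beta^2\mathbf u^\top\mathbf u'}-1\le\exp\Big\{\frac tN\big(e^{m\delta^2\beta^2/t}-1\big)\Big\}-1\lesssim\frac{m\delta^2\beta^2}N\le\delta^2\beta^2.\tag{15}$$

Let $\kappa'(W)$ equal $\kappa(W)$ if $\ell(W)\le2$, and $\kappa\mu_0$ otherwise. With $\mathcal D(W)={\rm KL}(\kappa'(W)\|\kappa\mu_0)$, we have
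$$\int\mathcal D\,d\bar\mu\le2\iota.\tag{16}$$
Also $\bar\mu(\ell>2)\le2\chi^2$, $\mu_0(\ell>2)\le\chi^2$ and $d_H^2(\bar\mu,\mu_0)\le\chi^2$. The triangle inequality gives
$$\mathbb E_{\mathbf u}d_H^2(\kappa\mu_{\mathbf u},\kappa\mu_0)\lesssim\mathbb E_{\mathbf u}d_H^2(\kappa'\mu_{\mathbf u},\kappa'\bar\mu)+\chi^2.\tag{17}$$
Now use convexity, and then the Efron–Stein inequality for the square roots of the message probabilities as functions of $(j_1,\dots,j_t)$. For any laws $\nu_l$ that do not depend on $j_l$,
$$\mathbb E_{\mathbf u}d_H^2(\kappa'\mu_{\mathbf u},\kappa'\bar\mu)\le\mathbb E_{\mathbf u,\mathbf u'}d_H^2(\kappa'\mu_{\mathbf u},\kappa'\mu_{\mathbf u'})\le2\sum_{l=1}^t\mathbb E_{\mathbf u}d_H^2(\kappa'\mu_{\mathbf u},\kappa'\nu_l).\tag{18}$$

*Step 3: a reference law for one block.* Fix $l$ and all positions other than $j=j_l$. Write $(\mathbf A\mathbf u)_r=\alpha_r+A_{rj}/\sqrt t$, where the entries $A_{rj}$ of block $l$ are independent of the $\alpha_r$ and of the responses. The function $h=\log(1+\delta\varphi)$ and its derivatives of order at most two are $O(\delta\beta)$. Define
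$$h_{rj}(w)=h(\alpha_r+A_{rj}/\sqrt t,w,y_{r1},y_{r2}),\qquad\bar h_r(w)=\int h(\alpha_r+x/\sqrt t,w,y_{r1},y_{r2})\,\gamma(dx),$$
and let $\nu=\nu_l$ be the product of the laws proportional to $e^{\bar h_r}\gamma$. Then
$$V_j(W):=\log\frac{d\mu_{\mathbf u}}{d\nu}(W)=\sum_rv_{rj}(W_r),\qquad v_{rj}=h_{rj}-\bar h_r+\log\int e^{\bar h_r}d\gamma.$$
We claim that, outside an event for $\mathcal F$ of probability $Ce^{-5L}$,
$$\max_{r,j}|A_{rj}|\lesssim\sqrt L,\qquad\sup_{W\in\mathbb R^m}\big\|\big(v'_{rj}(W_r)\big)_{r,j}\big\|_{\rm op}\lesssim\delta\beta\sqrt{NL/t}.\tag{19}$$

The first bound is a Gaussian tail bound. For the second, fix $W$ and condition on the $\alpha_r$ and the responses. The entries $v'_{rj}(W_r)$ are independent and centered, and each is a $C\delta\beta/\sqrt t$-Lipschitz function of $A_{rj}$. Apply (F2) with $x^2=7mL$ on a grid of $[-L,L]^m$ of mesh at most $(mt)^{-1/2}$ with at most $e^{2mL}$ points. Each $v'_{rj}$ vanishes for $|w|\ge L$ and is $C\delta\beta$-Lipschitz. Passing from the grid to all $W$ thus costs at most $C\delta\beta\sqrt{N/t}$ in Frobenius norm. Since $m\le N$, this proves (19).

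Suppose that (19) holds. The oscillation of $v_{rj}$ is $O(\delta\beta\sqrt{L/t})$, and $\int e^{v_{rj}}d\nu=1$, so its supremum norm satisfies the same bound. Hence
$$\sum_r\sup v_{rj}^2\le\sigma^2:=Cm\delta^2\beta^2L/t\le Cc/L.$$
By Hoeffding's lemma, $V_j$ is sub-Gaussian under $\nu$, with variance proxy $\sigma^2$ and mean in $[-\sigma^2/2,0]$. Let $\mathcal G=\{\max_j|V_j|\le1\}$. For small $c$, a union bound and the Cauchy–Schwarz inequality give
$$\nu(\mathcal G^c)\le e^{-10L},\qquad\mu_{\mathbf u}(\mathcal G^c)\le\Big(\nu(\mathcal G^c)\int e^{2V_j}d\nu\Big)^{1/2}\lesssim e^{-5L}.\tag{20}$$

*Step 4: contraction.* Let $\kappa''$ equal $\kappa'$ on $\mathcal G$ and $\kappa\mu_0$ elsewhere. Draw $W\sim\nu$ and $M\sim\kappa''(W)$. Then
$$d_H^2(\kappa''\mu_{\mathbf u},\kappa''\nu)=\mathbb E\big\{\mathbb E(e^{V_j}\mid M)^{1/2}-1\big\}^2.$$
Let $F_j$ be $e^{V_j}$ clipped to $[1/e,e]$, so that $\mathbb E|e^{V_j}-F_j|\lesssim e^{-5L}$ by (20). Using $(\sqrt x-1)^2\le2|x-x'|+2(x'-1)^2$ and (20) again,
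$$d_H^2(\kappa'\mu_{\mathbf u},\kappa'\nu)\lesssim\mathbb E\{\mathbb E(F_j\mid M)-\mathbb EF_j\}^2+e^{-5L}.$$
By (19), the map $(F_1,\dots,F_N)$ is $C\delta\beta\sqrt{NL/t}$-Lipschitz. Applying (F4) to the conditional law of $W$ given $M$ yields
$$\frac1N\sum_{j=1}^Nd_H^2(\kappa'\mu_{\mathbf u},\kappa'\nu)\lesssim\frac{\delta^2\beta^2L}t\,I(W;M)+e^{-5L}.$$
Since $d\nu/d\mu_{\mathbf u}\le e$ on $\mathcal G$, for every $j$ we have
$$I(W;M)\le\int_{\mathcal G}\mathcal D\,d\nu\le e\int\mathcal D\,d\mu_{\mathbf u}.$$

Average over $\mathbf u$, $i$ and $\mathcal F$, using $d_H^2\le2$ where (19) fails. By (14) and (16), each summand in (18) has expectation $\lesssim\delta^2\beta^2Lb/(tq)+e^{-5L}$. Summing over the $t\le e^L$ blocks and using (15) and (17) completes the proof. □
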